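# FAILURE SETS OF IMAGE REGULARITY CONDITIONS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex separation in the image space leads to two regularity conditions. The weaker one yields saddle points, and the stronger one is equivalent to exact penalization. We determine the sets of right-hand sides on which the two conditions can differ. The constraint space is a separable Banach space ordered by a closed convex pointed cone with nonempty interior, and the objective function is bounded below. Among problems that are solvable and satisfy the weaker condition for every right-hand side, the failure sets of the stronger condition are exactly the $G_\delta$ sets of the order-unit norm whose Gerstewitz width is zero. This width also gives a sharp weak-type estimate for the least exact penalty parameter. Moreover, the failure sets coincide with the $G_\delta$ sets that are null on all uniformly increasing Lipschitz curves if and only if the cone has a weakly compact base.

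**Keywords.** Cone-monotone function; Exact penalty function; Gerstewitz function; Image space analysis; Regularity condition; Weakly compact base.

## 1. Introduction

A regularity condition is seldom verified for the problem that is actually solved. It is usually accepted because it is expected to fail only for exceptional data, so it matters what the exceptional data can look like. In image space analysis [1], regularity is expressed through the position of the extended image $\mathscr E$ of a problem relative to a ray $\mathscr H_u$; see [2, 3]. Yao, Tammer and Günther [4] used the Gerstewitz function [5, 6] to study two such conditions without convex hulls, denoted by (IRC1) and (IRC2). They showed that the first yields a Karush-Kuhn-Tucker saddle point, that the second is equivalent to the exactness of a Gerstewitz penalty function, and that the first does not imply the second. When the right-hand side of the constraint varies, the gap between the two conditions becomes a subset of the constraint space. We ask which subsets arise in this way.

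Exact penalization is governed by the calmness of the optimal value function; see [7, 8], and [9] for recent related work. Clarke [10] proved that a problem with finitely many inequality constraints is calm for almost every right-hand side. In a separable Banach space ordered by a cone with nonempty interior, a monotone function is Gâteaux differentiable outside a Haar null set [11], and even outside an Aronszajn null set [12]. Duda [13, proof of Theorem 15] showed that the set where such a function is not pointwise Lipschitz is null on all Lipschitz curves whose direction is close to a fixed interior vector of the cone. These results give necessary conditions. The only exact converse known to us concerns the real line. There, Jarník [14] constructed, for each null $G_\delta$ set, a continuous nondecreasing function with infinite derivative on that set and finite Dini derivatives elsewhere; see also [15, 16].

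Our main tool is an order version of the cone width of Alberti, Csörnyei and Preiss [17], which was introduced to construct nondifferentiable Lipschitz functions on $\mathbb R^m$. From that theory we take the width functions and the idea of gluing them by a partition of unity; see Maleva and Preiss [18, Lemma 2.4]. An unpublished theorem of Máthé, reported in [18], says that a Borel set in $\mathbb R^m$ which is null on the curves directed by a circular cone has width zero for every narrower circular cone. The finite-dimensional case of our passage from curves to width is close to that statement, and we claim no priority for this case. Máthé's theorem is not used below.

The purpose of this paper is to answer the above question for every closed convex pointed cone with nonempty interior in a separable Banach space. We consider problems whose objective function is bounded below, and which are solvable and satisfy (IRC1) for every right-hand side. Their failure sets for (IRC2) are precisely the $G_\delta$ sets of the order-unit norm that have Gerstewitz width zero (Theorem 3.2). Each such set occurs for Lipschitz data, and also for $C^\infty$ data on the Hilbert space $l^2$. We then determine when width zero can be tested along curves. For compact sets, this is possible exactly when the cone has a bounded base (Proposition 4.1). For closed sets or $G_\delta$ sets, it is possible exactly when the cone has a weakly compact base (Theorem 4.1). Thus, nullity on curves gives a complete answer for finite-dimensional cones and for second-order cones in separable Hilbert spaces. For pointwise constraints in $C[0,1]$, it is strictly weaker than the correct condition.

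Section 2 fixes the notation and translates the image regularity conditions into properties of the optimal value. Section 3 introduces the Gerstewitz width and characterizes the failure sets. Section 4 treats the characterization by curves, and Section 5 concludes.

## 2. Preliminaries

Throughout, $Z\neq\{0\}$ is a separable real Banach space, $K\subset Z$ is a closed convex pointed cone, and $e\in\operatorname{int}K$ is fixed. We write $x\preceq y$ if $y-x\in K$, and $x\ll y$ if $y-x\in\operatorname{int}K$. For $x,y\in Z$, the symbol $[x,y]$ denotes the order interval. A function $q$ on $Z$ is increasing if $x\preceq y$ implies $q(x)\le q(y)$. The outer Lebesgue measure of $E\subset\mathbb R$ is denoted by $|E|$.

The Gerstewitz function $\xi_{A,e}(v)=\inf\{t: v\in te+A\}$ is used in the form
$$\tau(v):=-\xi_{-K,e}(-v)=\max\{t\in\mathbb R:\ te\preceq v\}.$$
It determines the order-unit norm
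$$\|v\|_e:=\max\{-\tau(v),-\tau(-v)\}=\min\{t\ge0:\ -te\preceq v\preceq te\},$$
whose open balls are denoted by $B_e(z,r)$. The function $\tau$ is increasing and 1-Lipschitz for this norm. The terms $e$-open and $e$-$G_\delta$ refer to $\|\cdot\|_e$. Since $\|\cdot\|_e$ is dominated by a multiple of $\|\cdot\|$, every $e$-open set is open. The two norms are equivalent when $K$ is normal.

Let $X$ be a real Banach space, let $g:X\to Z$, and let $f:X\to\mathbb R$ be **bounded below**. For $z\in Z$, consider
$$\min\{f(x):\ g(x)\succeq z\},\tag{$P_z$}$$
and denote the infimum by $p(z)\in\mathbb R\cup\{+\infty\}$. The function $p$ is increasing. If $p(z)$ is finite, put
$$\mathscr E_z:=\{(p(z)-f(x),\,g(x)-z):x\in X\}-(\mathbb R_+\times K),\qquad \mathscr H_u:=\{(u,0):u>0\}.$$
When $(P_z)$ has an optimal solution, $\mathscr E_z$ is the extended image of [4] at that solution. The image regularity conditions at $z$ are
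$$\operatorname{cl}\mathscr E_z\cap\mathscr H_u=\emptyset\tag{IRC1}$$
and
$$\operatorname{cl}\operatorname{cone}\mathscr E_z\cap\mathscr H_u=\emptyset.\tag{IRC2}$$

The next proposition collects known relations (compare [2, 4, 7]) in the form needed here.

**Proposition 2.1.** *Let $p(z)$ be finite, and put*
$$c(z):=\sup_{t>0}\frac{p(z)-p(z-te)}{t}.$$

(i) *(IRC1) holds at $z$ if and only if $p(z-te)\to p(z)$ as $t\downarrow0$.*

(ii) *(IRC2) holds at $z$ if and only if $c(z)<\infty$.*

(iii) *For $\lambda\ge0$, the inequality $f(x)-\lambda\min\{\tau(g(x)-z),0\}\ge p(z)$ holds for all $x\in X$ if and only if $\lambda\ge c(z)$.*

*Proof.* Put $\omega(t)=p(z)-p(z-te)$ for $t\ge0$. By the definition of $\mathscr E_z$,
$$(u,v)\in\mathscr E_z\ \Longrightarrow\ u\le\omega(\|v\|_e),\qquad\qquad u<\omega(t)\ \Longrightarrow\ (u,-te)\in\mathscr E_z .$$
These implications give (i). If $c(z)<\infty$, then $u\le c(z)\|v\|_e$ on $\operatorname{cl}\operatorname{cone}\mathscr E_z$. If $c(z)=\infty$, then $(1,-e/n)\in\operatorname{cone}\mathscr E_z$ for every $n$. This proves (ii). Finally, for $t\ge0$, one has $-\min\{\tau(g(x)-z),0\}\le t$ exactly when $x$ is feasible for $(P_{z-te})$, which gives (iii). □

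Thus, $c(z)$ is the least exact parameter of the Gerstewitz penalty function. Since $f$ is bounded below, its finiteness depends only on small values of $t$.

**Definition 2.1.** Put
$$N(f,g):=\{z\in Z:\ p(z)<\infty\text{ and (IRC2) fails at }z\}.$$
The pair $(f,g)$ is *admissible* if, for every $z\in Z$, problem $(P_z)$ has an optimal solution and (IRC1) holds. A subset of $Z$ is a *failure set* if it equals $N(f,g)$ for some admissible pair.

## 3. Gerstewitz Width and Failure Sets

For $x\preceq y$, the number $\tau(y-x)$ is the largest distance that can be covered in the direction $e$ while moving monotonically from $x$ to $y$. We localize this quantity to sets.

**Definition 3.1.** A *ladder* is a finite sequence of segments $\{x_i+se:0\le s\le t_i\}$, called *rungs*, with $t_i>0$ and $x_i+t_ie\preceq x_{i+1}$. Its *height* is $\sum_it_i$. Let $h(S)$ be the supremum of the heights of the ladders contained in $S\subset Z$, where $\sup\emptyset=0$. The *Gerstewitz width* of $N\subset Z$ is
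$$w(N):=\inf\{h(G):\ G\supset N,\ G\text{ is }e\text{-open}\}.$$

A ladder of height $b$ is parametrized on $(0,b]$ by $\gamma(t_1+\dots+t_{i-1}+s)=x_i+se$, $0<s\le t_i$. We extend this map by $\gamma(s)=x_1+se$ for $s\le0$. Then
$$\gamma(t)-\gamma(s)\succeq(t-s)e\quad\text{whenever }s\le t.\tag{3.1}$$

**Lemma 3.1.** (i) *The width is monotone and countably subadditive.*

(ii) *If $\gamma:[a,b]\to Z$ is continuous and satisfies (3.1), then $|\gamma^{-1}(N)|\le w(N)$.*

(iii) *Let $G$ be $e$-open with $h(G)<\infty$. Then $u_G(z):=h(G\cap(z-K))$ is increasing and 1-Lipschitz for $\|\cdot\|_e$, and $0\le u_G\le h(G)$. If $z\in G$, then $u_G(z)-u_G(z-te)=t$ for all small $t>0$.*

*Proof.* (i) Monotonicity is clear. By compactness, a ladder in a union of $e$-open sets $G_k$ can be cut into finitely many segments, each contained in one $G_k$. The segments assigned to $G_k$ form a ladder. Hence $h(\bigcup_kG_k)\le\sum_kh(G_k)$.

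(ii) Let $G\supset N$ be $e$-open, and take finitely many disjoint compact intervals in $\gamma^{-1}(G)$. Cut them into sufficiently short intervals $[a_i,b_i]$. The segments from $\gamma(a_i)$ to $\gamma(a_i)+(b_i-a_i)e$ lie in $G$ and form a ladder by (3.1). Therefore $|\gamma^{-1}(G)|\le h(G)$.

(iii) Monotonicity and the bounds are clear. Removing the last portion of height $t$ from a ladder in $z-K$ leaves a ladder in $z-te-K$. Thus $u_G(z)\le u_G(z-te)+t$, which together with monotonicity gives the Lipschitz property. If the segment from $z-te$ to $z$ lies in $G$, it can be appended to any ladder in $G\cap(z-te-K)$, and equality follows. □

The width controls the set of right-hand sides that need a large penalty parameter. Admissibility is not required for this estimate.

**Theorem 3.1.** *Let $f$ be bounded below, $\inf f\le M<\infty$, and $\lambda>0$. Then*
$$w(\{z:\ p(z)\le M,\ c(z)>\lambda\})\le\frac{M-\inf f}{\lambda}.\tag{3.2}$$
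*In particular, $w(N(f,g))=0$.*

*Proof.* Put $q=\min\{p,M\}$ and $d=M-\inf f$. The set in (3.2) is contained in
$$S:=\{z:\ q(z)-q(z-te)>\lambda t\text{ for some }t>0\}.$$

We first estimate $h(S)$ by the rising sun argument. Let $\gamma$ parametrize a ladder of height $b$ in $S$, and put $Q=q\circ\gamma$. By (3.1), $Q$ is nondecreasing, and for each $s\in(0,b]$ there is $t>0$ with $Q(s)-Q(s-t)>\lambda t$. The set
$$\{s\le b:\ Q(b)-Q(s)\ge\lambda(b-s)\}$$
is nonempty and bounded below. It contains its infimum $\sigma$, since $Q$ is nondecreasing. If $\sigma>0$, it would also contain some $\sigma-t<\sigma$. Hence $\sigma\le0$ and $\lambda b\le d$. This shows that $h(S)\le d/\lambda$.

Next, let $z\in S$, with a corresponding $t$, and suppose that $q(z-se)\to q(z)$ as $s\downarrow0$. For small $s>0$ and every $y\in B_e(z,s)$,
$$q(y)-q(y-(t+s)e)\ge q(z-se)-q(z-te)>\lambda(t+s).\tag{3.3}$$
So $z$ lies in the $e$-interior of $S$. All remaining points of $S$ belong to one of the sets
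$$J_n:=\{z:\ q(z)-q(z-te)>1/n\text{ for all }t>0\}.$$

It remains to show that $w(J_n)=0$. On $G=J_n+B_e(0,\delta)$, we have $q(y+\delta e)-q(y-2\delta e)>1/n$. By (3.1), $q$ increases by more than $1/n$ along each portion of height $3\delta$ of a ladder in $G$. Thus $h(G)\le3\delta(1+nd)$, which tends to zero with $\delta$. Both assertions now follow from Lemma 3.1 (i). □

**Remark 3.1.** The estimate is sharp for every set of finite width. For $X=Z$, $f=u_G$ and $g=\mathrm{id}$, one has $p=u_G$ and $c=1$ on $G$. Together with (3.2), this gives
$$w(N)=\inf\{\sup f-\inf f:\ p<\infty\text{ and }c\ge1\text{ on }N\}.$$

For the converse, we add up width functions. They have to be cut off so that no singularities appear outside the prescribed set, and the cut-off must preserve monotonicity. Suitable cut-off functions are provided by $\tau$.

**Lemma 3.2.** *Let $N$ be an $e$-$G_\delta$ set with $w(N)=0$. There is a bounded continuous increasing function $q:Z\to\mathbb R$ such that*
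$$\lim_{t\downarrow0}\frac{q(z)-q(z-te)}t=\infty\quad(z\in N),\qquad\limsup_{y\to z}\frac{|q(y)-q(z)|}{\|y-z\|_e}<\infty\quad(z\notin N).$$

*Proof.* In this proof, Lipschitz continuity refers to $\|\cdot\|_e$. Let $\mathscr M$ be the space of differences of bounded increasing Lipschitz functions. It is an algebra, because it contains the constants and a product of nonnegative bounded increasing Lipschitz functions is again such a function.

We may assume that $N\ne\emptyset$. Write $N=\bigcap_kG_k$ with decreasing $e$-open sets $G_k$. By separability, $G_k$ is covered by balls $B_e(a_{ki},r_{ki})$, $i\in\mathbb N$, such that $B_e(a_{ki},3r_{ki})\subset G_k$. With $\chi(t)=\min\{1,\max\{0,t+2\}\}$, put
$$b_{ki}(z)=\chi\Big(\frac{\tau(z-a_{ki})}{r_{ki}}\Big)\chi\Big(\frac{\tau(a_{ki}-z)}{r_{ki}}\Big),\qquad\varphi_{ki}=b_{ki}\prod_{j<i}(1-b_{kj}).$$
These functions belong to $\mathscr M$. The function $b_{ki}$ equals $1$ on $B_e(a_{ki},r_{ki})$ and vanishes outside $B_e(a_{ki},2r_{ki})$. Hence $(\varphi_{ki})_i$ is a locally finite partition of unity on $G_k$, and
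$$0\le\varphi_{ki}(y)\le\|y-z\|_e/r_{ki}\qquad(y\in Z,\ z\notin G_k).\tag{3.4}$$

Write $\varphi_{ki}=\varphi^1_{ki}-\varphi^2_{ki}$ with bounded increasing Lipschitz functions $\varphi^1_{ki},\varphi^2_{ki}$. Choose $\delta_{ki}>0$ with
$$\delta_{ki}\big(1+1/r_{ki}+\sup|\varphi^2_{ki}|+\operatorname{Lip}\varphi^2_{ki}\big)\le2^{-k-i}.$$
Let $u_{ki}=u_H$ for an $e$-open set $H\supset N$ with $h(H)\le\delta_{ki}$, and define
$$q_{ki}=\varphi_{ki}u_{ki}+\delta_{ki}\varphi^2_{ki},\qquad q=\sum_{k,i}q_{ki}.$$
The series converges uniformly, so $q$ is bounded and continuous. For $y\preceq z$, omitting the indices on the right, we have
$$\begin{aligned}q_{ki}(z)-q_{ki}(y)={}&\varphi(z)\big(u(z)-u(y)\big)+u(y)\big(\varphi^1(z)-\varphi^1(y)\big)\\&+\big(\delta-u(y)\big)\big(\varphi^2(z)-\varphi^2(y)\big).\end{aligned}$$
All three terms are nonnegative. Thus $q$ is increasing, and for $z\in N$, Lemma 3.1 (iii) gives
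$$\liminf_{t\downarrow0}\frac{q(z)-q(z-te)}t\ge\sum_{k,i}\varphi_{ki}(z)=\infty .$$

Now let $z\notin N$. The function $\sum_{k,i}\delta_{ki}\varphi^2_{ki}$ is Lipschitz. For each of the finitely many $k$ with $z\in G_k$, the function $\sum_i\varphi_{ki}u_{ki}$ is Lipschitz near $z$. By (3.4), the sum of the remaining terms $\varphi_{ki}(y)u_{ki}(y)$ lies between $0$ and $\|y-z\|_e$. □

The function just obtained is the optimal value of a problem with regular data. The smooth construction below uses a tree of bump functions, as in Bates [19].

**Lemma 3.3.** *Let $q:Z\to\mathbb R$ be bounded, continuous and increasing. There is an admissible pair $(f,g)$ with $p=q$. It can be chosen Lipschitz on $X=Z$, or of class $C^\infty$ on $X=l^2$.*

*Proof.* By Proposition 2.1 (i), it suffices that the range of $(g,f)$ contains the graph $\Gamma$ of $q$ and lies in its epigraph $\Omega$.

For $x\in Z$, let $f(x)$ be the unique solution of $t=q(x-te)$, and put $g(x)=x-f(x)e$. Then $f=q\circ g$ and $g(z+q(z)e)=z$, so the range is $\Gamma$. If $f(y)>f(x)+\|y-x\|_e$, then $g(y)\preceq g(x)$, which gives the contradiction $f(y)\le f(x)$. Hence $f$ and $g$ are Lipschitz.

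For the smooth pair, choose $d\in Z\times\mathbb R$ such that the closed unit ball around $d$ lies in $(-K)\times\mathbb R_+$. Adding this cone to $\Omega$ does not enlarge $\Omega$. Put $\varepsilon_k=2^{-k^2}$. Choose points $y_\sigma\in\Gamma$, indexed by the nonempty finite sequences of positive integers, as follows. The points $y_n$ are dense in $\Gamma$, and for $\sigma$ of length $k$ the points $y_{\sigma n}$ form a dense subset of $\{y\in\Gamma:\|y-y_\sigma\|<\varepsilon_{k+1}\}$. Put $P_\sigma=y_\sigma+\varepsilon_kd$. The segment from $P_\sigma$ to $P_{\sigma n}$ lies in $\Omega$ and has length at most $(1+\|d\|)\varepsilon_k$. Every point of $\Gamma$ is a limit of the $P_\sigma$ along a branch.

Let $(o_n)$ be an orthonormal basis of $l^2$. Put $x_n=o_n$ and $x_{\sigma n}=x_\sigma+10^{-k}o_n/4$, and let $B_\sigma$ be the closed ball of radius $10^{-k}$ around $x_\sigma$. Balls of the same generation are uniformly separated, and $B_{\sigma n}$ lies in the concentric half of $B_\sigma$. Let $\theta:l^2\to[0,1]$ be smooth with bounded derivatives, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. Put $\theta_\sigma(x)=\theta(10^k(x-x_\sigma))$.

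Since $\operatorname{int}\Omega$ is connected, there are smooth maps $\omega_n:[0,1]\to\Omega$ joining a common point $P_0$ to $P_n$. Let $\Phi=\omega_n\circ\theta_n$ on $B_n$ and $\Phi=P_0$ elsewhere, and set
$$(g,f)=\Phi+\sum_{\sigma,n}\theta_{\sigma n}\,(P_{\sigma n}-P_\sigma).$$
The terms with $\sigma$ of length $k$ contribute $O(10^{km}\varepsilon_k)$ to the derivative of order $m$, so this map is $C^\infty$. Its values lie on the curves $\omega_n$, on the above segments, or are limits along branches. All limits along branches are attained. □

We can now characterize the failure sets.

**Theorem 3.2.** *A subset $N$ of the separable space $Z$ is a failure set if and only if it is an $e$-$G_\delta$ set and $w(N)=0$. In that case, the admissible pair can be chosen Lipschitz on $X=Z$, or of class $C^\infty$ on $X=l^2$.*

*Proof.* Let $N=N(f,g)$ for an admissible pair. Theorem 3.1 gives $w(N)=0$. By Proposition 2.1 (i), estimate (3.3) applies to $p$ and shows that each set $\{c>n\}$ is $e$-open. Their intersection is $N$. The converse follows from Lemmas 3.2 and 3.3 and Proposition 2.1 (ii). □

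**Corollary 3.1.** *The sets of points at which increasing functions $q:Z\to\mathbb R$ fail to be pointwise Lipschitz are exactly the $e$-$G_\delta$ sets of width zero.*

*Proof.* Each such set occurs by Lemma 3.2. Conversely, by monotonicity, the exceptional set of $q$ is
$$\bigcap_n\{z:\ q(z+te)-q(z-te)>nt\text{ for some }t\in(0,1)\}.$$
Each set in this intersection is $e$-open, since $t$ may be slightly increased. The intersection has width zero by Theorem 3.1, applied with $g=\mathrm{id}$ to the objectives $\max\{q(x),-m\}$ and $\max\{-q(-x),-m\}$, $m\in\mathbb N$. □

## 4. Characterization by Increasing Curves

Width zero requires neighborhoods that are thin along all ladders at once. We now ask when it suffices to examine one curve at a time.

**Definition 4.1.** An *$e$-curve* is a map $\beta:[a,b]\to Z$ which is Lipschitz for $\|\cdot\|$ and uniformly increasing in the sense of (3.1). A set $N$ is *curve-null* if $|\beta^{-1}(N)|=0$ for every $e$-curve $\beta$.

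By Lemma 3.1 (ii), sets of width zero are curve-null. The converse depends on the cone. Recall that $K$ has a bounded base if and only if there is $\ell\in Z^*$ with
$$\|v\|\le\ell(v)\qquad(v\in K).\tag{4.1}$$
In this case, $\|\cdot\|_e$ and $\|\cdot\|$ are equivalent. Since $\operatorname{int}K\neq\emptyset$, the cone has a weakly compact base if and only if it has a bounded base and $Z$ is reflexive.

Whenever (4.1) is assumed, we rescale $e$ so that $\ell(e)=1$. This changes neither the sets of width zero nor the curve-null sets. A set is called *short* if the oscillation of $\ell$ on it is less than $1$. By Lemma 3.1 (i), a set of positive width meets some closed short slab in a set of positive width.

Given a ladder in a short set, join its consecutive rungs by segments, continue from the last rung in the direction $e$, and parametrize by the increment of $\ell$. This gives a 1-Lipschitz map $\gamma:[0,1]\to Z$, the *path* of the ladder, with $\ell(\gamma(t)-\gamma(s))=t-s$. The rungs correspond to a finite union $E$ of compact intervals, the *rung set*. The height of the ladder is $|E|$, and
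$$\gamma(t)-\gamma(s)\succeq|E\cap[s,t]|\,e\qquad(s\le t).\tag{4.2}$$

We begin with compact sets.

**Proposition 4.1.** *Every compact curve-null subset of $Z$ has width zero if and only if $K$ has a bounded base.*

*Proof.* Assume (4.1), and let $C$ be compact with $w(C)>\kappa>0$. We may suppose that $C$ is short. For large $n$, take a ladder of height at least $\kappa$ in the $1/n$-neighborhood of $C$, with path $\gamma_n$ and rung set $E_n$. The values of $\gamma_n$ lie within $1/n$ of the compact set $\operatorname{cl}\operatorname{conv}C+\{se:0\le s\le1\}$. Along a subsequence, $\gamma_n\to\gamma$ uniformly and $\mathbf 1_{E_n}\to\theta$ weakly$^*$ in $L^\infty[0,1]$. Then $\theta=0$ almost everywhere outside $\gamma^{-1}(C)$. For $\Theta(t)=\int_0^t\theta$, we have $\Theta(1)\ge\kappa$ and, by (4.2),
$$\gamma(t)-\gamma(s)\succeq(\Theta(t)-\Theta(s))e\qquad(s\le t).$$

Since $\Theta'>0$ on a subset of $\gamma^{-1}(C)$ of positive measure, one of the closed sets
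$$\{s\in\gamma^{-1}(C):\ \Theta(t)-\Theta(s)\ge(t-s)/m\text{ for }s\le t\le\min\{s+1/m,1\}\},\qquad m\in\mathbb N,$$
has positive measure. Take a compact subset $F$ of it with $|F|>0$ and diameter at most $1/m$. Extend $\gamma|_F$ affinely over the gaps of $F$ to a Lipschitz map $\beta$. Then $t\mapsto\beta(mt)$ is an $e$-curve, so $C$ is not curve-null.

Conversely, suppose that (4.1) holds for no $\ell$. By the separation theorem, there are finite lists of unit vectors $x_1,\dots,x_m\in K$ with arbitrarily small mean. Let $M,\varepsilon>0$. Letting the derivative run periodically and quickly through $Mx_1,\dots,Mx_m$, we obtain a continuous piecewise affine map $\rho:\mathbb R\to Z$ and $d\in Z$ with
$$\rho'\in K,\quad\|\rho'\|=M\ \text{ a.e.},\qquad\|d\|\le\varepsilon,\qquad\sup_t\|\rho(t)-td\|\le\varepsilon.$$

Put $\sigma_0=1$. Inductively, take such a map $\rho_n$ for $M_n=n+\sum_{k<n}M_k$ and $\varepsilon_n=2^{-n}\sigma_{n-1}$. Then choose $0<\sigma_n\le\sigma_{n-1}/2$ such that $\rho_n$ is affine on $[t,t+\sigma_n]$ for all $t\in[0,1]$ outside a set of measure $2^{-n}$. The map $\gamma(t)=te+\sum_n\rho_n(t)$ is continuous and satisfies (3.1). Hence the compact set $C=\gamma([0,1])$ has $w(C)\ge1$.

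The terms with $k>n$ contribute at most $3\sum_{k>n}\varepsilon_k\le3\sigma_n$ to an increment of $\gamma$ over an interval of length $\sigma_n$. By the Borel-Cantelli lemma, almost every $t\in[0,1]$ therefore satisfies
$$\|\gamma(t+\sigma_n)-\gamma(t)\|\ge(n-\|e\|-3)\sigma_n\quad\text{for all large }n.\tag{4.3}$$

Choose $\psi\in Z^*$ nonnegative on $K$ with $\psi(e)=1$. The function $\psi\circ\gamma$ is absolutely continuous on $[0,1]$, being a convergent sum of nondecreasing absolutely continuous functions. Let $\beta$ be an $e$-curve with Lipschitz constant $L$, and let $T$ be the compact set of those $t\in[0,1]$ for which $\gamma(t)$ lies on $\beta$. Then
$$\|\gamma(t)-\gamma(s)\|\le L\,|\psi(\gamma(t))-\psi(\gamma(s))|\qquad(s,t\in T).$$
Since $|T\cap(T-\sigma_n)|\to|T|$, almost every $t\in T$ satisfies $t+\sigma_n\in T$ for infinitely many $n$. At such a point, (4.3) excludes a finite derivative of $\psi\circ\gamma$. Hence $|T|=0$, and so $|\psi(\gamma(T))|=0$. The function $\psi\circ\beta$ does not decrease distances and maps $\beta^{-1}(C)$ into $\psi(\gamma(T))$. Thus $C$ is curve-null. □

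For closed sets, there is a second obstruction. We use the following theorem of James [20]: a nonreflexive Banach space contains a bounded sequence $(x_j)$, and its dual a bounded sequence $(\psi_n)$, such that
$$\psi_n(x_j)=1\ \ (n\le j),\qquad\psi_n(x_j)=0\ \ (n>j).\tag{4.4}$$
The last step of the next proof adapts Erdős's argument for the rational points of Hilbert space [21].

**Proposition 4.2.** *If $Z$ is not reflexive, it contains a closed curve-null set of infinite width.*

*Proof.* Let $\psi\in Z^*$ be nonnegative on $K$ with $\psi(e)=1$. Apply (4.4) in $\ker\psi$, and extend $\psi_n$ by $\psi_n(e)=0$. After rescaling both sequences, we may assume that $v_j:=2e+x_j\succeq e$ for all $j$. Let $N$ be the closure of the set of finite sums $\sum_jm_j2^{-j}v_j$ with nonnegative integers $m_j$. For $z\in N$,
$$\psi(z)=2\psi_1(z),\qquad(\psi_1-\psi_n)(z)\in2^{-n}\mathbb Z,\qquad\psi_n(z)\to0.$$

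Let $\beta$ be an $e$-curve and $F=\beta^{-1}(N)$. The functions $a_n=(\psi_1-\psi_n)\circ\beta$ have a common Lipschitz constant $L$, and $a_n(F)$ is countable. For $s<t$ in $F$, it follows that
$$|a_n(t)-a_n(s)|\le|a_n([s,t])|\le L\,|[s,t]\setminus F|.$$
Letting $n\to\infty$, we obtain
$$t-s\le\psi(\beta(t)-\beta(s))\le2L\,|[s,t]\setminus F|.$$
Thus $F$ has no density points, and $|F|=0$.

Let $G\supset N$ be open. Put $z_0=0$ and $z_{n+1}=z_n+2^{-j_n}v_{j_n}$, where $j_n$ is the least $j\ge1$ for which the closed ball of radius $2^{-j}\|e\|$ around $z_n$ lies in $G$. Any finite number of the segments from $z_n$ to $z_n+2^{-j_n}e$ form a ladder in $G$. If $\sum_n2^{-j_n}$ were finite, then $(z_n)$ would converge to a point of $N\subset G$. The sequence $(j_n)$ would then be bounded, a contradiction. Hence $h(G)=\infty$. □

It remains to show that there is no further obstruction. In Lemmas 4.1–4.3, **$Z$ is reflexive**. Then every Lipschitz map $[0,1]\to Z$ is an indefinite integral of its almost everywhere defined derivative [22, Chapter 5]. By Kadec's renorming theorem for separable spaces [23, Chapter II], we may also assume that the norm is locally uniformly rotund, that is,
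$$\|y_n\|\to\|x\|\ \text{ and }\ \|(y_n+x)/2\|\to\|x\|\quad\Longrightarrow\quad y_n\to x.\tag{4.5}$$
The functional in (4.1) is chosen after this renorming.

The triadic intervals of level $k$ are the intervals $[i3^{-k},(i+1)3^{-k}]\subset[0,1]$. We disregard their countably many endpoints, and write $I_k(t)$ for the interval of level $k$ containing $t$. For a 1-Lipschitz map $\gamma:[0,1]\to Z$, put
$$v_{[a,b]}=\frac{\gamma(b)-\gamma(a)}{b-a},\qquad V(I)=\{v_J:\ J\subset I\text{ is a compact interval},\ |J|\ge|I|/3\}.$$
The first lemma is a stopping time argument of the kind used for martingales.

**Lemma 4.1.** *For $0<\alpha\le1$, there is a constant $C_\alpha$ with the following property. For each 1-Lipschitz $\gamma:[0,1]\to Z$, there is a family $\mathscr B_\alpha$ of triadic intervals of total length at most $C_\alpha$ such that, whenever $I_m(t),\dots,I_n(t)\notin\mathscr B_\alpha$, the norm oscillates by at most $2\alpha$ on $\operatorname{conv}\bigcup_{k=m}^nV(I_k(t))$.*

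*Proof.* For a triadic interval $R$, choose $\phi_R\in Z^*$ with $\|\phi_R\|=\|v_R\|$ and $\phi_R(v_R)=\|v_R\|^2$. Put
$$D_R(y)=\|y\|^2-2\phi_R(y)+\|v_R\|^2,\qquad\Delta(R)=\int_R\|\gamma'\|^2-|R|\,\|v_R\|^2.$$
Then $0\le\Delta(R)\le|R|$. The function $D_R$ is convex, is 4-Lipschitz on the unit ball, and satisfies $D_R(y)\ge(\|y\|-\|v_R\|)^2$ and $D_R(v_R)=0$. Moreover, for every triadic $Q\subset R$,
$$\int_QD_R(\gamma')=\Delta(Q)+|Q|\,D_R(v_Q).\tag{4.6}$$

Fix an integer $L$ with $96\cdot3^{-L}\le\alpha^2$. We define *roots* recursively, starting with $[0,1]$. The *stopping intervals* of a root $R$ are the maximal triadic intervals $I\subset R$ with $\sup_{V(I)}D_R>\alpha^2$. The triadic subintervals lying $L$ levels below them are the new roots generated by $R$.

Let $I$ be a stopping interval of $R$. Take $J\subset I$ with $|J|\ge|I|/3$ and $D_R(v_J)>\alpha^2$, and let $J'$ be the union of the new roots that meet the interior of $J$. Then $\|v_{J'}-v_J\|\le2|J'\setminus J|/|J'|\le12\cdot3^{-L}$, so $D_R(v_{J'})\ge\alpha^2/2$. By convexity, the new roots $Q\subset I$ satisfy $\sum_Q|Q|D_R(v_Q)\ge\alpha^2|I|/6$. Hence (4.6) gives
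$$\Delta(R)\ge\sum_Q\Delta(Q)+\frac{\alpha^2}6\sum_I|I|,$$
where $Q$ runs over the new roots and $I$ over the stopping intervals of $R$. Summing over the generations, we see that all stopping intervals together have total length at most $6/\alpha^2$.

Let $\mathscr B_\alpha$ consist of the stopping intervals and their triadic subintervals lying fewer than $L$ levels below. Its total length is at most $C_\alpha:=6L/\alpha^2$.

Suppose that $I_m(t),\dots,I_n(t)\notin\mathscr B_\alpha$, and let $R$ be the smallest root containing $I_n(t)$. The parent of any root other than $[0,1]$ belongs to $\mathscr B_\alpha$, so $R\supset I_m(t)$. No stopping interval of $R$ contains $I_n(t)$, since otherwise $I_n(t)$ would belong to $\mathscr B_\alpha$ or lie in a smaller root. Therefore $D_R\le\alpha^2$ on each $V(I_k(t))$, $m\le k\le n$, and hence on their convex hull. On this hull, $|\|y\|-\|v_R\||\le\alpha$. □

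In superreflexive spaces, Lipschitz curves are almost affine on intervals of a size independent of the curve, and this fails in all other Banach spaces [24]. The next lemma shows that reflexivity suffices if the size may depend on the position in the space.

Fix a dense sequence $(s_i)$ in $Z$, and put
$$n_k(y):=\min\{i:\ \|y-s_i\|<9^{-k}\}.$$
For each $z$ and $k$, one has $n_k\le n_k(z)$ in a neighborhood of $z$.

**Lemma 4.2.** *Let $\eta,\delta>0$. To each 1-Lipschitz $\gamma:[0,1]\to Z$, one can assign a measurable set $T_\gamma\subset[0,1]$ with $|T_\gamma|\ge1-\eta$ so that the following holds. For all $z\in Z$ and $k_0\in\mathbb N$, there are $k_1\geq k_0$ and a neighborhood $W$ of $z$, independent of $\gamma$, such that*
$$t\in T_\gamma,\ \gamma(t)\in W\quad\Longrightarrow\quad\operatorname{diam}V(I_k(t))\le\delta\ \text{ for some }k\in[k_0,k_1].$$

*Proof.* For a triadic interval $I$ of level $k$, let $t'$ and $t''$ minimize $n_k\circ\gamma$ on its left and right third, respectively. Mark the one of these thirds with the larger minimum, taking the left one in case of equality. Call the level $k$ *marked for $t$* if $t$ lies in the marked third of $I_k(t)$. In that case, $n_k(\gamma(t'))$ and $n_k(\gamma(t''))$ are at most $n_k(\gamma(t))$. Consequently, $v_{[t',t'']}\in V(I_k(t))$ lies within $6\cdot3^{-k}$ of $Q_k(n_k(\gamma(t)))$, where $Q_k(n)$ is the compact set
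$$Q_k(n):=\{\lambda(s_i-s_j):\ i,j\le n,\ 0\le\lambda\le3^{k+1}\}.$$

Choose positive integers $l_m$ with $\sum_m(2/3)^{l_m}\le\eta/2$. Let $T_\gamma$ consist of the points $t$, other than triadic endpoints, such that

(a) for every $m\ge1$, some level in $[m,m+l_m)$ is marked for $t$;

(b) for every $j\ge1$, at most $2^{j+1}C_{1/j}/\eta$ intervals of $\mathscr B_{1/j}$ contain $t$.

For a given $m$, condition (a) fails on a set of measure $(2/3)^{l_m}$. For a given $j$, condition (b) fails on a set of measure at most $2^{-j-1}\eta$. Hence $|T_\gamma|\ge1-\eta$.

Suppose that the assertion fails for some $z$ and $k_0$. Then there are maps $\gamma_n$ and points $t_n\in T_{\gamma_n}$ with $\gamma_n(t_n)\to z$ and
$$\operatorname{diam}V^n_k>\delta\qquad(k_0\le k\le n),\tag{4.7}$$
where $V_k^n$ is the set $V(I_k(t_n))$ formed with $\gamma_n$. Pass to a diagonal subsequence along which the following sets of levels converge, in the sense of pointwise convergence of indicator functions. The sets of levels marked for $t_n$ converge to a set $M$. For each $j$, the sets $\{k:I_k(t_n)\in\mathscr B_{1/j}\}$, formed with $\gamma_n$, converge to a set $R_j$. By (a), $M$ is infinite, and by (b), each $R_j$ is finite.

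For $k\in M$ and large $n$, the set $V_k^n$ contains a point within $6\cdot3^{-k}$ of $Q_k(n_k(z))$. After a further diagonal extraction, we obtain vectors $x_k$, $k\in M$, such that
$$\operatorname{dist}(x_k,V^n_k)<7\cdot3^{-k}\quad\text{for all large }n.$$
These vectors are bounded. By reflexivity, a subsequence converges weakly to some $x$. By (4.5), there is $j$ with the following property: if a convex set contains a point within $2/j$ of $x$, and the norm oscillates by at most $2/j$ on it, then the whole set lies within $\delta/2$ of $x$.

Choose $m\ge k_0$ larger than all elements of $R_j$ and such that $7\cdot3^{-m}\le1/j$. By Mazur's theorem, there is $m'$ such that a convex combination of the vectors $x_k$, $k\in M\cap[m,m']$, lies within $1/j$ of $x$. For large $n$, the set $\operatorname{conv}\bigcup_{k=m}^{m'}V^n_k$ therefore contains a point within $2/j$ of $x$. Since $R_j\cap[m,m']=\emptyset$, Lemma 4.1 shows that the norm oscillates by at most $2/j$ on this set for large $n$. Hence $\operatorname{diam}V^n_m\le\delta$, contrary to (4.7). □

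With this lemma, the width of a set can be captured by finitely many small order intervals.

**Lemma 4.3.** *Assume also (4.1). Let $A$ be short with $w(A)>\kappa>0$, let $U\supset A$ be open, and let $\varepsilon>0$. Then $w(A\cap F)>\kappa$ for some finite union $F\subset U$ of order intervals of diameter at most $\varepsilon$.*

*Proof.* We may assume that $U$ is short. Suppose that there is no such $F$. Let $\mathscr D$ be the countable family of nonempty order intervals $[s_i,s_j]\subset U$ of diameter at most $\varepsilon$. If finitely many $D_i=[x_i,y_i]\in\mathscr D$ satisfy $y_i\ll x_{i+1}$, then ladders in sufficiently small neighborhoods of the $D_i$ can be concatenated. Thus
$$\sum_iw(A\cap D_i)\le w\Big(A\cap\bigcup_iD_i\Big)\le\kappa.\tag{4.8}$$

Fix $\eta\in(0,1)$. For $D\in\mathscr D$, choose an open set $G_D\supset A\cap D$ with $h(G_D)\le w(A\cap D)+\eta_D$, where $\sum_D\eta_D\le\eta$. Choose $\rho>0$ such that
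$$\|v-\eta e/2\|\le2\rho\quad\Longrightarrow\quad0\ll v\ll\eta e.\tag{4.9}$$
We use Lemma 4.2 with $\eta$ and $\delta=\rho\eta/4$.

*Step 1: A neighborhood of $A$.* For $z\in A$, choose $k_0(z)$ such that $r_0=3^{-k_0(z)}\le\min\{\delta,\varepsilon/2\}$ and the closed ball of radius $3r_0$ around $z$ lies in $U$. Let $k_1(z)$ and $W$ be given by Lemma 4.2. The sets
$$S_k(z):=\{\lambda s_i+\mu s_j:\ i,j\le n_k(z),\ |\lambda|,|\mu|\le1/\eta\}$$
are compact. Choose $m(z)$ such that, for every $k\le k_1(z)$, each point of $S_k(z)\pm3^{-k}\eta e/2$ lies within $3^{-k}\rho$ of one of $s_1,\dots,s_{m(z)}$. Let $\mathscr D(z)$ be the finite family of members of $\mathscr D$ with both endpoints among these vectors.

Take an open neighborhood $W_z\subset W$ of $z$, lying within $r_0$ of $z$, such that
$$n_k\le n_k(z)\text{ on }W_z\quad(k\le k_1(z)),\qquad W_z\cap D\subset G_D\quad(D\in\mathscr D(z)).\tag{4.10}$$
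The second requirement can be met because $D$ is closed and either $z\in G_D$ or $z\notin D$. Put $G=\bigcup_{z\in A}W_z$, so that $A\subset G\subset U$.

*Step 2: Decomposition of a ladder.* Consider a ladder in $G$, with path $\gamma$ and rung set $E$. By compactness, we can choose points $z(t)\in A$, $t\in E$, from a finite set so that $\gamma(t)\in W_{z(t)}$. For $t\in E\cap T_\gamma$, Lemma 4.2 provides a triadic interval $I(t)\ni t$, of level between $k_0(z(t))$ and $k_1(z(t))$, with $\operatorname{diam}V(I(t))\le\delta$. Only finitely many intervals occur. The maximal ones have disjoint interiors and cover $E\cap T_\gamma$.

Let $I=[a,b]$ be a maximal interval, of level $k$ and length $r=3^{-k}\le\delta$. Let $x_I$ and $y_I$ be the first terms of $(s_i)$ satisfying, respectively,
$$\gamma(a)\ll x_I\ll\gamma(a)+\eta re,\qquad\gamma(b)-\eta re\ll y_I\ll\gamma(b).$$
Let $t_0$ minimize $n_k\circ\gamma$ on $I$, and put
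$$E_I:=\{t\in E\cap T_\gamma\cap I:\ |E\cap[a,t]|\ge\eta r,\ |E\cap[t,b]|\ge\eta r,\ |t-t_0|\ge\eta r\}.$$
The three inequalities remove a set of measure at most $4\eta r$. Hence
$$|E|\le5\eta+\sum_I|E_I|.\tag{4.11}$$

From now on, consider only those $I$ with $E_I\neq\emptyset$. By (4.2), $\gamma(E_I)\subset D_I:=[x_I,y_I]$. By (4.1), the set $D_I\subset[\gamma(a),\gamma(b)]$ lies within $r$ of $\gamma(a)$. Since $I=I(t^*)$ for some $t^*$, the choice of $k_0(z(t^*))$ gives $D_I\in\mathscr D$. Also, $y_I\ll x_{I'}$ whenever $I$ precedes $I'$.

*Step 3: The inclusion $\gamma(E_I)\subset G_{D_I}$.* Let $\Lambda$ be the affine map that agrees with $\gamma$ at $a$ and $b$. For $s\in I$, let $J$ be the longer of $[a,s]$ and $[s,b]$. Then
$$\|\gamma(s)-\Lambda(s)\|=|J|\,\|v_J-v_I\|\le\delta r.$$

Take $t\in E_I$ and put $z=z(t)$. By maximality, $I(t)\subset I$, so $k\le k_1(z)$. Thus (4.10) gives
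$$n_k(\gamma(t_0))\le n_k(\gamma(t))\le n_k(z).$$
Since $9^{-k}\le\delta r$, both $\Lambda(t)$ and $\Lambda(t_0)$ lie within $2\delta r$ of $\{s_i:i\le n_k(z)\}$. Since $|t-t_0|\ge\eta r$, each of $\gamma(a)$ and $\gamma(b)$ has the form $\lambda\Lambda(t)+\mu\Lambda(t_0)$ with $|\lambda|,|\mu|\le1/\eta$. Hence both lie within $4\delta r/\eta=\rho r$ of $S_k(z)$.

It follows that $\gamma(a)+\eta re/2$ and $\gamma(b)-\eta re/2$ lie within $2\rho r$ of $\{s_i:i\le m(z)\}$. By (4.9) and the minimality of their indices, $x_I$ and $y_I$ belong to this finite set. So $D_I\in\mathscr D(z)$, and (4.10) yields $\gamma(t)\in G_{D_I}$.

*Step 4: The estimate.* The set $E\cap\gamma^{-1}(G_{D_I})$ is relatively open in $E$, and $\gamma$ maps any finite family of disjoint compact intervals in it to a ladder in $G_{D_I}$. Therefore $|E_I|\le h(G_{D_I})$. By (4.8) and (4.11), $|E|\le\kappa+6\eta$. Thus $w(A)\le h(G)\le\kappa+6\eta$, which is a contradiction for small $\eta$. □

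We now return to an arbitrary separable space $Z$.

**Theorem 4.1.** *Let $K$ be a closed convex pointed cone with nonempty interior in a separable Banach space $Z$. The following assertions are equivalent.*

(i) *$K$ has a weakly compact base.*

(ii) *The failure sets are exactly the curve-null $G_\delta$ subsets of $Z$.*

(iii) *Every closed curve-null subset of $Z$ is contained in a failure set.*

*Proof.* Clearly, (ii) implies (iii). If (iii) holds, then all closed curve-null sets have width zero by Theorem 3.1. Propositions 4.1 and 4.2 show that $K$ has a bounded base and that $Z$ is reflexive, which is (i).

Assume (i). By Theorem 3.2 and Lemma 3.1 (ii), it suffices to show that a $G_\delta$ set $N$ of positive width is not curve-null. After intersecting with a closed slab, we may assume that $N$ is short and $w(N)>\kappa>0$. Write $N=\bigcap_nU_n$ with $U_n$ open, and put $A_0=N$. Lemma 4.3 successively provides finite unions $F_n\subset U_n$ of order intervals of diameter at most $1/n$ such that $A_n:=A_{n-1}\cap F_n$ satisfies $w(A_n)>\kappa$.

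The set $C=\bigcap_nF_n\subset N$ is closed and totally bounded, hence compact. Any sequence with $z_n\in A_n$ is totally bounded and has a cluster point in $C$. Therefore every open set containing $C$ contains some $A_n$, and $w(C)\ge\kappa$. By Proposition 4.1, $C$ is not curve-null, and so neither is $N$. □

**Example 4.1.** (i) Theorem 4.1 (ii) holds whenever $Z$ is finite dimensional. In particular, it covers finitely many inequality constraints and semidefinite constraints. For $K=\mathbb R^2_+$, the set $N_0\times\mathbb R$ is a failure set for each null $G_\delta$ set $N_0\subset\mathbb R$, so a failure set can be residual. On the other hand, no failure set contains a segment of positive slope, although such a segment is Lebesgue null.

(ii) Let $Y$ be a separable Banach space and $K=\{(t,y)\in\mathbb R\times Y:\|y\|\le t\}$. Every compact curve-null set is a failure set. The same is true for all closed curve-null sets if and only if $Y$ is reflexive.

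(iii) The cone of nonnegative functions in $C[0,1]$ has no bounded base. Neither has the cone $\{(t,y)\in\mathbb R\times l^2:\|y^-\|\le t\}$, where $y^-$ is the coordinatewise negative part. Indeed, both contain weakly null sequences of unit vectors. In each case, Proposition 4.1 gives a compact curve-null arc on which every admissible problem satisfies (IRC2) at some right-hand side. The second cone shows that this can happen in a Hilbert space.

## 5. Conclusions

We studied the gap between two image regularity conditions as a subset of a separable space of right-hand sides, ordered by a closed convex pointed cone with nonempty interior. For objectives bounded below, the Gerstewitz width gives a sharp bound for the set where a large penalty parameter is needed. For admissible problems, width zero and the $G_\delta$ property in the order-unit norm describe the failure sets completely. Width zero can be replaced in this description by nullity on uniformly increasing Lipschitz curves exactly when the cone has a weakly compact base. Separability is used both in the partitions of unity and in the reduction to compact sets, and the nonseparable case remains open. It would also be of interest to describe the failure sets of smooth problems with a finite-dimensional decision space.
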